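# Overparameterized Optimization without Smoothness: Sharp Thresholds with Applications to Neural Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient descent fits an overparameterized model, smooth or not, if the Jacobian moves by at most a small fraction δ of its least singular value. We ask how large this fraction can be, and how fast the best method then is. There are two thresholds. For δ < 1/√2, Nesterov's method attains the optimal rate of linear regression. For 1/√2 < δ < 1, the loss still has no spurious stationary points, yet every deterministic first-order method needs exponentially many queries. The exponent is of the order of the number of parameters minus the number of samples, so the difficulty is caused by overparameterization itself. One random scalar per iteration restores the optimal rate for every δ < 1, and at δ = 1 a solution need not exist. We also show that, for ReLU networks on n random inputs in dimension d, the Jacobian condition starts to hold at width n + n²/d², up to logarithmic factors.**

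## I. Introduction

Consider fitting $n$ labels $y$ by a model $f:\mathbb R^p\to\mathbb R^n$ with $p\ge n$ parameters. Starting from a point $\theta_0$, we wish to minimize
$$\mathcal L(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r(\theta)=f(\theta)-y.$$
Oymak [1] gives a convergence theorem that needs no smoothness of the Jacobian $J$, and therefore covers ReLU networks. In our notation, suppose that $\sigma_{\min}(J(\theta_0))\ge\alpha$, that $\|J\|\le\beta$, and that
$$\|J(\theta)-J(\theta_0)\|\le\delta\alpha \tag{1}$$
on a large enough ball, with $\delta=1/6$. Then gradient descent reduces the residual by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps, where $\kappa=\beta/\alpha$.

The value $1/6$ looks incidental. Every $\delta<1$ keeps the Jacobian surjective, so every stationary point is a global minimum. But without smoothness, even a tiny step can meet a different Jacobian from the one used to choose it. This raises our question: *for which $\delta$ does (1) make the problem easy, and how easy?*

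A *query* at $\theta$ returns $r(\theta)$ and $\nabla\mathcal L(\theta)$, the outputs of a forward and a backward pass. For fixed $\delta$, the worst-case number of queries is as follows.

| Deviation | Deterministic methods | Randomized methods |
|---|---|---|
| $\delta<1/\sqrt2$ | $\Theta(\kappa\log\frac1\varepsilon)$ | $\Theta(\kappa\log\frac1\varepsilon)$ |
| $1/\sqrt2<\delta<1$ | $e^{\Theta(p-n)}$ | $\Theta(\kappa\log\frac1\varepsilon)$ |
| $\delta\ge1$ | no solution in general | no solution in general |

The entries $\Theta(\kappa\log\frac1\varepsilon)$ are worst cases over all dimensions, and their lower bounds are the known ones for linear systems [9]. The exponential entry is for $n\ge2$, fixed $\kappa\ge2$ and small $\varepsilon$, up to a factor $O(p+\log\frac1\varepsilon)$. For the last row, take $r(\theta)=2+\tanh\theta$ and $\theta_0=0$.

Section III proves the remaining bounds. Section IV determines the width at which a ReLU network satisfies (1).

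## II. Related works

**Jacobian conditions and acceleration:** Convergence of gradient descent under conditions like (1) is studied in [1]–[3]. These conditions imply the Polyak–Łojasiewicz inequality, which by itself does not permit acceleration, even for smooth losses [8]. Accelerated rates for shallow ReLU networks are proved in [5], [6], at widths of order at least $n^4$. Those analyses need a relative perturbation that shrinks with the condition number. Deep networks are treated in [7] under other structural conditions, and [10] studies nonlinear systems with a Lipschitz Jacobian. The best width we know of for gradient descent on the input layer with random data is Razborov's $n+n^4/d^4$, up to logarithms [4]. We borrow his use of submatrix norms.

**Randomization in nonsmooth optimization:** Randomized methods find Goldstein stationary points of Lipschitz functions at dimension-free rates [11]. Deterministic methods cannot [12], and in fact need exponentially many queries [13], [14]. Our hard instance adapts the resisting-oracle strategy of that literature. The exponential step scaling is due to Zhang and Cutkosky [15], and is related to continuized acceleration for convex problems [16]. Our contributions are the thresholds for least squares, accelerated linear convergence all the way up to them, and the identification of $p-n$ as the exponent.

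## III. Overparameterized Optimization without Smoothness

Throughout, $J$ is a Borel matrix field such that
$$r(\theta+x)-r(\theta)=\int_0^1J(\theta+tx)\,x\,dt\qquad\text{for all }\theta,x, \tag{2}$$
and $\nabla\mathcal L:=J^Tr$. This covers $C^1$ models and one-hidden-layer ReLU networks. Let $\mathcal B$ be the closed ball of radius $R$ around $\theta_0$.

**Assumption 1.** *The matrix $A\in\mathbb R^{n\times p}$ satisfies $AA^T\succeq\alpha^2I$, with $\alpha>0$.*

**Assumption 2.** *On $\mathcal B$ we have $\|J(\theta)\|\le\beta$, where $\beta\ge\alpha$.*

**Assumption 3.** *On $\mathcal B$ we have $\|J(\theta)-A\|\le\delta\alpha$.*

Algorithms know $\alpha,\beta,\delta$, but not $A$. Our upper bounds allow any $A$, while our lower bound has $A=J(\theta_0)$, as in (1).

Gradient descent already shows where $1/\sqrt2$ comes from. Take $R=\infty$, $g=1-2\delta^2$ and $G=\nabla\mathcal L$. A step of size $\eta$ gives $r^+=r-\eta\bar JG$, where $\bar J$ is an average of Jacobians. Since $\|G-A^Tr\|\le\delta\alpha\|r\|$,
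$$\langle r,\bar JG\rangle\ge\tfrac12\|G\|^2+\tfrac{1-\delta^2}2\alpha^2\|r\|^2-\delta\alpha\|r\|\|G\|\ge\tfrac g2\|G\|^2+\tfrac g4\alpha^2\|r\|^2.$$
If $g>0$ and $\eta\le g/\beta^2$, it follows that $\|r^+\|^2\le(1-\eta g\alpha^2/2)\|r\|^2$.

**The optimal rate:** Starting from $v_0=0$, consider the iteration
$$\begin{aligned}\vartheta_\tau&=\theta_\tau+S_\tau v_\tau,\\ \theta_{\tau+1}&=\vartheta_\tau-\eta\nabla\mathcal L(\vartheta_\tau),\\ v_{\tau+1}&=(1-\gamma)\big(v_\tau-\eta\nabla\mathcal L(\vartheta_\tau)\big).\end{aligned}\tag{3}$$
We analyze two cases together.

- **(D)** $\delta<1/\sqrt2$, $g=1-2\delta^2$ and $S_\tau=1$. This is Nesterov's method.
- **(R)** $\delta<1$, $g=(1-\delta)^2$, and the $S_\tau$ are independent exponential variables of mean one.

**Theorem 1.** *Take $\omega=1$ in case (D), and any $\omega\in(0,\frac12)$ in case (R). Suppose Assumptions 1–3 hold with $R=400\|r(\theta_0)\|/(\omega g^{3/2}\alpha)$, and set*
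$$\sqrt\eta=\min\Big\{\frac1{\sqrt2\,\beta},\frac{g^{5/2}}{10240\,\alpha}\Big\},\qquad\gamma=4\alpha\sqrt{\eta/g},\qquad\lambda=\frac{g^{3/2}\alpha\sqrt\eta}{64}.$$
*Then the path $\theta_0,\vartheta_0,\theta_1,\dots$ has length at most $R$, and*
$$\|r(\theta_\tau)\|^2\le\frac4{3\omega}(1-\lambda)^\tau\|r(\theta_0)\|^2\qquad\text{for all }\tau.$$
*This holds surely in case (D), and with probability at least $1-2\omega$ in case (R).*

*Proof.* **Reductions.** Redefine $J$ to equal $J(\theta_0)$ outside $\mathcal B$. Run (3) with this field, updating the residual along each segment by the integral in (2). We analyze this modified process. Whenever its path has length at most $R$, it coincides with the original one.

Multiply $r,J,A$ by $\sqrt\eta$. The step size becomes one, $\|J\|^2\le\frac12$, and $\alpha$ becomes $a=\alpha\sqrt\eta$. The parameters satisfy
$$a\le\gamma/4,\qquad a^2/\gamma=g\gamma/16,\qquad\gamma\le g^2/2560,\qquad\lambda=g^2\gamma/256.$$
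Let $z(r)=a^2A^\dagger r$. Then $\|z(r)\|\le a\|r\|$ and $\langle z(r),A^Tr\rangle=a^2\|r\|^2$. Also, $\|A^\dagger\bar J\|\le2$ for every average $\bar J$ of Jacobians.

Put $\mu=1$ in case (D) and $\mu=1-\delta$ in case (R). As in hypocoercivity arguments [17], we add a cross term to the energy:
$$\mathcal E=\tfrac12\|r\|^2+\tfrac12\|v\|^2+\tfrac\mu\gamma\langle z(r),v\rangle .$$
It lies between $\frac38$ and $\frac58$ times $\|r\|^2+\|v\|^2$.

**One step.** Let $\rho$ be the residual at $\vartheta$, and $G=J(\vartheta)^T\rho$. For some averages $J_1,J_2$ of Jacobians,
$$\rho=r+SJ_1v,\qquad r^+=\rho-J_2G,\qquad v^+=(1-\gamma)(v-G).$$
Write $z=z(\rho)$ and $M=\|\rho\|+\|v\|$, so that $\|v-G\|\le M$. Using $\|J_2-J(\vartheta)\|\le2a$ and expanding the squares,
$$\tfrac12\|r^+\|^2-\tfrac12\|\rho\|^2\le-\tfrac34\|G\|^2+2a\|\rho\|\|G\|,$$
$$\tfrac12\|v^+\|^2-\tfrac12\|v\|^2\le-\langle G,v\rangle+\tfrac12\|G\|^2-\gamma\|v\|^2+2\gamma\|v\|\|G\|+\tfrac12\gamma^2M^2.$$
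The change in $\langle z(r),v\rangle$ is
$$\begin{aligned}&\langle z,v^+-v\rangle+\langle z(r^+)-z,v^+\rangle+\langle z-z(r),v\rangle\\&\qquad\le-\gamma\langle z,v\rangle-\langle z,G\rangle+(\gamma a+2a^2)M\|G\|+2a^2S\|v\|^2.\end{aligned}$$
Add these bounds, the last with weight $\mu/\gamma$, and use $3\gamma M\|G\|-\frac14\|G\|^2\le9\gamma^2M^2$. This gives
$$\mathcal E^+-\mathcal E\le\Gamma+\tfrac18g\gamma S\|v\|^2+10\gamma^2M^2, \tag{4}$$
where
$$\Gamma=\Delta-\gamma\|v\|^2-\mu\langle z,v\rangle-\tfrac\mu\gamma\langle z,G\rangle,\qquad\Delta=\tfrac12\|\rho\|^2-\tfrac12\|r\|^2-\langle G,v\rangle.$$
With $\mathbb E$ denoting expectation over $S$, we claim that
$$\mathbb E\,\Gamma\le-\frac{g\gamma}2\|v\|^2-\frac{ga^2}{4\gamma}\,\mathbb E\|\rho\|^2. \tag{5}$$
To prove this, put $e=G-A^T\rho$, so that $\|e\|\le\delta a\|\rho\|$.

**Case (D).** Convexity of the squared norm gives
$$\Delta\le\langle\rho,(J_1-A)v\rangle-\langle e,v\rangle\le\delta^2\gamma\|v\|^2+\frac{a^2}{4\gamma}\|\rho\|^2-\langle e,v\rangle.$$
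Moreover,
$$2\langle z,G\rangle=2a^2\|\rho\|^2+2\langle z,e\rangle\ge\|z+e\|^2+(1-\delta^2)a^2\|\rho\|^2.$$
Substitute both into $\Gamma$. The inequality $-\langle z+e,v\rangle-\frac1{2\gamma}\|z+e\|^2\le\frac\gamma2\|v\|^2$ then yields (5).

**Case (R).** As a function of $S$, the quantity $\frac12\|\rho\|^2$ is locally Lipschitz, grows at most quadratically, and has derivative $\langle G,v\rangle$ almost everywhere. Integration by parts against $e^{-S}$ shows that $\mathbb E\Delta=0$. Furthermore,
$$\langle z,G\rangle\ge\mu a^2\|\rho\|^2,\qquad-\mu\langle z,v\rangle\le\frac\gamma2\|v\|^2+\frac{\mu^2a^2}{2\gamma}\|\rho\|^2.$$
Since $g=\mu^2\le1$, we again obtain (5).

**Conclusion.** By (4), (5) and the parameter relations,
$$\mathbb E\,\mathcal E^+-\mathcal E\le-\Big(\frac{g^2\gamma}{64}-20\gamma^2\Big)\big(\mathbb E\|\rho\|^2+\|v\|^2\big)\le-\frac{g^2\gamma}{128}\big(\mathbb E\|\rho\|^2+\|v\|^2\big).$$
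From $\|r\|^2\le2\|\rho\|^2+S^2\|v\|^2$ and $\mathbb ES^2\le2$ we get $\mathcal E\le2(\mathbb E\|\rho\|^2+\|v\|^2)$. Hence $\mathbb E\,\mathcal E^+\le(1-\lambda)\mathcal E$.

Thus $(1-\lambda)^{-\tau}\mathcal E_\tau$ is a nonnegative supermartingale starting at $\frac12\|r_0\|^2$. Its maximal inequality gives the residual bound with failure probability at most $\omega$.

One iteration travels at most $\|r\|+2S\|v\|$. The expected path length is therefore at most
$$\sum_{\tau\ge0}\sqrt{20/3}\,(1-\lambda)^{\tau/2}\|r_0\|\le6\|r_0\|/\lambda\le\omega R,$$
where $r_0$ is the rescaled initial residual. Markov's inequality finishes case (R). In case (D) there is no randomness, and both bounds hold surely. ∎

For fixed $\delta$ and $\omega$, Theorem 1 uses $O(\kappa\log\frac1\varepsilon)$ queries and keeps the distance bound $O(\|r(\theta_0)\|/\alpha)$ of [1]. The query bound is optimal already for linear models. By [9, Theorem 1.1], no randomized algorithm solves all linear systems to relative residual $\varepsilon$, with probability $5/6$, using fewer than $\frac15\kappa\log\frac1\varepsilon$ products with $A$ and $A^T$. One query amounts to two such products.

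**The deterministic barrier:** No deterministic method extends case (D) past $1/\sqrt2$.

**Theorem 2.** *For each $\delta\in(1/\sqrt2,1)$ there is $c>0$ with the following property. Let $n\ge2$ and $p-n\ge1/c$. For every deterministic algorithm making at most $e^{c(p-n)}$ queries, there is a $C^\infty$ model satisfying Assumptions 1–3 with $A=J(\theta_0)$, $\alpha=1$, $\beta=2$, $R=\infty$, on which the output $\theta$ has $\|r(\theta)\|\ge c\|r(\theta_0)\|>0$.*

*Proof.* Take $\theta_0=0$, $s=1/\sqrt2$ and $t=(\delta-s)/3$. Answer a query at $z\in\mathbb R^p$ with the residual
$$\hat r(z)=(1+z_1,\ tz_1,\ z_3,\dots,z_n)$$
and the gradient $\hat J^T\hat r(z)$, where $\hat J$ has rows $e_1,se_2,e_3,\dots,e_n$. Then $\|\hat r(0)\|=1$, and $\|\hat r\|\ge t/2$ everywhere. Let $Z$ consist of the queries, the output and $0$. It suffices to construct an admissible model that gives these answers on $Z$.

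For a uniform unit vector $u\in\operatorname{span}(e_{n+1},\dots,e_p)$ and fixed $x$, we have $\mathbb P(|\langle u,x\rangle|>t\|x\|)\le2e^{-(p-n)t^2/2}$. If $c$ is small, a union bound provides $u$ with
$$|\langle u,z-z'\rangle|\le t\|z-z'\|\qquad\text{for all }z,z'\in Z.$$
Put $b=s(e_2+u)$, and let $A$ have the orthonormal rows $e_1,b,e_3,\dots,e_n$.

The function $z\mapsto tz_1-\langle b,z\rangle$ is $(s+2t)$-Lipschitz on $Z$. Extend it by constants to sufficiently small balls around the points of $Z$, so that it is $\delta$-Lipschitz on their union. Extend to $\mathbb R^p$ by McShane's formula and mollify. We obtain a smooth $\delta$-Lipschitz function $h_0$ with the prescribed values, constant on disjoint balls of some radius $2\varrho$ around the points of $Z$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond $\varrho$, and satisfies $-1\le\xi\chi'(\xi)\le0$. Such a cutoff exists because $\int_0^\varrho d\xi/\xi=\infty$. Define
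$$h(\theta)=h_0(\theta)-s\sum_{z\in Z\setminus\{0\}}\langle u,\theta-z\rangle\,\chi(\|\theta-z\|).$$
At $\theta=z+\xi x$, with $z\in Z\setminus\{0\}$, $\|x\|=1$ and $\xi\le\varrho$, we have
$$\nabla h=-s\big(\chi(\xi)I+\xi\chi'(\xi)xx^T\big)u.$$
The matrix in parentheses has eigenvalues in $[-1,1]$. Hence $\|\nabla h\|\le\delta$ everywhere. Also, $\nabla h=-su$ on $Z\setminus\{0\}$, and $\nabla h(0)=0$.

Let $r$ be $\hat r$ with its second coordinate replaced by $\langle b,\theta\rangle+h(\theta)$. Then $J(0)=A$, $\|J-A\|\le\delta$, and $r=\hat r$ on $Z$. On $Z\setminus\{0\}$ we have $J=\hat J$. At $0$ the two Jacobians differ only in the second row, where the residual vanishes, so the gradients agree there too. ∎

If $A$ were known, the classical chord iteration $\theta\leftarrow\theta-A^\dagger r(\theta)$ would converge for every $\delta<1$. Seeing Jacobians is not enough, however. Adding the term $z=0$ to $h$ gives up $A=J(\theta_0)$, and extends the lower bound to methods that read the entire Jacobian at every query.

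**The role of overparameterization:** The hard instance hides a direction among the $p-n$ surplus coordinates. The next result shows that these coordinates account for the whole exponential cost.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\delta<1$ and $R=\infty$. Put $\nu=1-\delta^2$ and $m=p-n$. A deterministic algorithm that reads only residuals finds $\theta$ with $\|r(\theta)\|\le\varepsilon\|r(\theta_0)\|$ in at most*
$$\big(p+\log\tfrac1\varepsilon\big)\,(2\kappa/\nu)^{C(1+m/\nu)}$$
*queries, where $C$ is an absolute constant.*

*Proof.* Scale so that $\alpha=1$. Then $r$ is $\kappa$-Lipschitz and $\|A\|\le2\kappa$. Let $\Pi$ be the orthogonal projection onto $N=\ker A$, which has dimension $m$. For a pair of points, write $x=\theta-\theta'$ and $w=r(\theta)-r(\theta')$. Squaring $\|w-Ax\|\le\delta\|x\|$ and using $\|Ax\|^2\ge\|x\|^2-\|\Pi x\|^2$ gives
$$2\langle Ax,w\rangle+\langle\Pi x,x\rangle\ge\nu\|x\|^2. \tag{6}$$
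This constraint is linear in the unknown pair $(A,\Pi)$, so we can learn from it as the perceptron does.

**Updating a guess.** Starting from $(0,0)$, maintain a guess $(P,Q)$ in the convex set
$$\mathcal K=\{(P,Q):\|P\|\le2\kappa,\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le m\}.$$
Call a pair of queried points a *witness* if
$$2\langle Px,w\rangle+\langle Qx,x\rangle<\nu\|x\|^2/2.$$
Given a witness, project the guess, in Frobenius norm, onto the part of $\mathcal K$ satisfying the corresponding constraint (6). That set is convex and contains $(A,\Pi)$. The guess moves by at least $\nu/(2\sqrt5\kappa)$, so its squared distance to $(A,\Pi)$ drops by at least $\nu^2/(20\kappa^2)$. This squared distance is initially at most $4\kappa^2p$. Hence there are at most $80\kappa^4p/\nu^2$ updates.

It remains to design a round of $(2\kappa/\nu)^{O(1+m/\nu)}$ queries that either finds a witness or halves the residual. Translate, and rescale $\theta$ and $r$ by a common factor, so that the current point is $0$ and $\|r(0)\|=1$. The round stops if a witness appears, so assume that none does.

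**The queries of a round.** Let $U$ be the span of the eigenvectors of $Q$ with eigenvalue above $\nu/4$, and let $V=U^\perp$. Then $\dim U\le4m/\nu$. Every queried pair with $x\in V$ satisfies
$$\langle Px,w\rangle\ge\nu\|x\|^2/8. \tag{7}$$
Query $0$ and, if $V\ne\{0\}$, a unit vector $x\in V$ minimizing $\|Px\|$. By (7), this minimum is at least $\nu/(8\kappa)$. So $T=\operatorname{proj}_VP^T$ maps $\mathbb R^n$ onto $V$, and $Y=\ker T$ satisfies
$$\dim(Y\times N)=\dim U,\qquad\operatorname{dist}(b,Y)\le8\kappa\|Tb\|/\nu\quad(b\in\mathbb R^n). \tag{8}$$

Set $\zeta=\nu/(400\kappa^3)$ and $\varrho=100\kappa^2/\nu^2$. Take a $\zeta$-net of the ball of radius $\varrho$ in $U$, containing $0$ and of size at most $(3\varrho/\zeta)^{\dim U}$. From each net point $z$, iterate
$$\theta\leftarrow\theta-\frac{\nu}{32\kappa^4}\,Tr(\theta).$$
By (7) and $\|Tw\|\le2\kappa^2\|x\|$, the squared lengths of consecutive steps shrink by the factor $1-\nu^2/(256\kappa^4)$. After $(2\kappa/\nu)^{O(1)}$ steps we reach a point $\theta^z\in z+V$ with $\|Tr(\theta^z)\|\le\zeta$.

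**Some $\theta^z$ has residual at most $\frac12$.** If $U=\{0\}$, this follows from (8). Suppose otherwise. The pair $\theta^z,\theta^{z'}$ is not a witness. Splitting its difference $x$ along $U$ and $V$ therefore gives
$$\tfrac\nu2\|x\|^2\le5\kappa^2\|z-z'\|\|x\|+4\zeta\|x\|+\tfrac\nu4\|x\|^2.$$
Consequently,
$$\|\theta^z-\theta^{z'}\|\le96\kappa^2\zeta/\nu\qquad\text{whenever }\|z-z'\|\le4\zeta. \tag{9}$$
Applying (7) to the pair $\theta^0,0$ gives $\|\theta^0\|\le24\kappa/\nu$, and so $\|r(\theta^0)\|\le25\kappa^2/\nu$.

Define $\Psi(\theta)=(r(\theta),\Pi\theta)$. Since $\|w\|+\|\Pi x\|\ge(1-\delta)\|x\|$ for every pair of points,
$$\tfrac\nu3\|\theta-\theta'\|\le\|\Psi(\theta)-\Psi(\theta')\|\le2\kappa\|\theta-\theta'\|. \tag{10}$$
Project each $\Psi(\theta^z)$ onto $Y\times N$. Average these values using a partition of unity subordinate to the open balls of radius $2\zeta$ around the net points. This defines a continuous map $F$ from the ball of radius $\varrho$ in $U$ to $Y\times N$. By (8)–(10),
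$$\|F(\xi)-\Psi(\theta^z)\|\le200\kappa^3\zeta/\nu=\tfrac12\qquad\text{whenever }\|\xi-z\|\le\zeta. \tag{11}$$
Since $\|\theta^z-\theta^{z'}\|\ge\|z-z'\|$, we also obtain $\|F(\xi)-F(\xi')\|\ge\frac\nu3\|\xi-\xi'\|-2$.

We now use the homotopy from the standard proof of invariance of domain:
$$H_t(\xi)=F\Big(\frac\xi{1+t}\Big)-F\Big(\frac{-t\xi}{1+t}\Big),\qquad0\le t\le1.$$
On the sphere $\|\xi\|=\varrho$, its norm is at least $\nu\varrho/3-2>26\kappa^2/\nu$. The map $H_1$ is odd, and its domain and target have equal dimension by (8). Borsuk's theorem states that a continuous odd map on a ball, nonzero on the boundary, has odd degree [18]. By homotopy invariance, $H_0=F-F(0)$ takes every value in $Y\times N$ of norm at most $26\kappa^2/\nu$.

The first component of $F(0)$ has norm at most $25\kappa^2/\nu+\frac12$. Hence the first component of some $F(\xi)$ is zero, and (11) provides $z$ with $\|r(\theta^z)\|\le\frac12$. ∎

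## IV. The Jacobian Condition for Neural Nets

We now ask when a network satisfies our assumptions. Consider
$$f(x,W)=\frac1{\sqrt k}\sum_{i=1}^kb_i\,\phi(\langle w_i,x\rangle),\qquad\phi(t)=\max(t,0),$$
with $\phi'(t)=\mathbf 1\{t>0\}$. The $b_i$ are fixed random signs, and $W$ is trained from a standard Gaussian matrix $W_0$. The rows $x_1,\dots,x_n$ of $X$ are uniform on the unit sphere of $\mathbb R^d$. All these variables are independent.

Fix $q>1$, and let $d\to\infty$ with $d\le n\le d^q$ and $k\le d^{2q}$. For bounded labels the initial residual is $O(\sqrt n)$, so the relevant radius has order $\sqrt n$. At this radius, [3] establishes (1) for $k\gtrsim n^4/d^3$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and $K\ge1$, and let $R=K\sqrt n$. There are $c_0,C_0>0$ depending only on $q$, and $c_*,C_*>0$ depending on $q,\delta,K$, such that the following hold with probability $1-o(1)$.*

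*(i) If $k\ge C_*(n+n^2\log^2d/d^2)$, then Assumptions 1–3 hold with $A=J(W_0)$, $\alpha=c_0$ and $\beta=C_0\sqrt{n/d}$.*

*(ii) If $k\le c_*(n+n^2/d^2)$, then no choice of $A$ and $\alpha$ satisfies Assumptions 1 and 3.*

*Proof.* Write $\ell=\log d$, and let $w_i$ denote the rows of $W_0$. Unnamed constants depend only on $q$. Let $D$ be the supremum of $\|J(W)-J(W_0)\|$ on $\mathcal B$.

**Assumptions 1 and 2.** With high probability, $\|J(W)\|\le\|X\|\le C_0\sqrt{n/d}$ for all $W$. Given $X$, the mean of $J(W_0)J(W_0)^T$ has entries $\psi(\langle x_j,x_l\rangle)$, where
$$\psi(t)=\frac t4+\frac{t\arcsin t}{2\pi}.$$
Its Taylor coefficients are nonnegative, and they are positive in all even degrees from two on.

With high probability, distinct inputs have inner products $O(\sqrt{\ell/d})$. An entrywise power of $XX^T$ of fixed even degree above $2q$ is then $I+o(1)$ in operator norm. By the Schur product theorem, the mean matrix is at least $cI$. Finally, $J(W_0)J(W_0)^T$ is a sum of $k$ conditionally independent positive semidefinite terms, of norm $O(1/d)$ when $k\ge n$. The matrix Chernoff bound [20] gives Assumption 1.

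**Three events.** Put $s=\lceil d/\ell\rceil$. With probability $1-o(1)$:

- **(a)** Every submatrix of $X$ with at most $s$ rows has norm at most $C_1$.
- **(b)** For all $j$ and $t\ge0$, at most $C(kt+\ell)$ indices $i$ satisfy $|\langle w_i,x_j\rangle|\le t$.
- **(c)** For all $i\ne i'$ and $t,t'\ge0$, at most $C(ntt'+\ell)$ indices $j$ satisfy both $|\langle w_i,x_j\rangle|\le t$ and $|\langle w_{i'},x_j\rangle|\le t'$.

Event (a) follows from the subgaussian norm bound [19, Theorem 4.6.1] and a union bound over $e^{O(d)}$ sets of rows.

For (c), condition on the likely event that all $\|w_i\|^2\in[d/2,2d]$ and all $|\langle w_i,w_{i'}\rangle|\le d/4$. A planar marginal of the sphere has density at most $d/(2\pi)$, so $(\langle w_i,x_j\rangle,\langle w_{i'},x_j\rangle)$ has bounded density. The count in (c) is therefore binomial with mean $O(ntt')$. Likewise, the count in (b) is binomial with mean $O(kt)$. Chernoff's inequality and a union bound handle dyadic thresholds in $[d^{-2q-1},d]$. Rounding up, and using $|\langle w_i,x_j\rangle|\le\sqrt{2d}$ for large thresholds, handles the rest.

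Event (a) has two consequences. Sorting a vector $u$ by magnitude and cutting it into blocks of size $s$ gives
$$\|X^Tu\|\le C_1\big(\|u\|+\|u\|_1/\sqrt s\big). \tag{12}$$
Also, for every $h$, fewer than $s$ inputs satisfy $|\langle h,x_j\rangle|>C_1\|h\|/\sqrt s$.

**Upper bound on $D$.** Let $W$ have rows $w_i+h_i$, with $\sum_i\|h_i\|^2\le R^2$. Set
$$\Delta_{ij}=\phi'(\langle w_i+h_i,x_j\rangle)-\phi'(\langle w_i,x_j\rangle).$$
If $\Delta_{ij}\ne0$, then $|\langle w_i,x_j\rangle|\le|\langle h_i,x_j\rangle|$. For a unit vector $u$, let $u^i=(\Delta_{ij}u_j)_j$. Then
$$\|(J(W)-J(W_0))^Tu\|^2=\frac1k\sum_i\|X^Tu^i\|^2.$$
Put $t_i=C_1\|h_i\|/\sqrt s$ and $B_{ij}=\mathbf 1\{|\langle w_i,x_j\rangle|\le t_i\}$. Fewer than $s$ nonzero coordinates of $u^i$ have $B_{ij}=0$. Apply (a) to those coordinates and (12) to the others. This yields
$$\sum_i\|X^Tu^i\|^2\le C\Big(\max_j\#\{i:\Delta_{ij}\ne0\}+\|B\|^2/s\Big).$$

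At most $R^2/t^2$ neurons move by more than $t$. Taking $t=(R^2/k)^{1/3}$ in (b) bounds the maximum by $C(k(R^2/k)^{1/3}+\ell)$. By (c), the nonnegative matrix $BB^T$ has off-diagonal entries at most $C(nt_it_{i'}+\ell)$. Its diagonal entries are at most $n$. Hence $\|B\|^2\le C(n+nR^2/s+k\ell)$, and
$$D^2\le C\Big[\Big(\frac{R^2}k\Big)^{1/3}+\frac{nR^2\ell^2}{kd^2}+\frac{n\ell}{kd}+\frac{\ell^2}d\Big].$$
For large $C_*$ and $d$, this is at most $\delta^2c_0^2$, proving (i).

**Necessity.** Assumptions 1 and 3 force $\sigma_{\min}(J)\ge(1-\delta)\alpha>0$ on $\mathcal B$. Rows of $J$ have norm at most one, so they also force $D\le2\delta\alpha\le2/(1-\delta)$.

If $k\le n/8$, take $h_i=-2\phi(\langle w_i,x_1\rangle)x_1$. With high probability $\sum_i\|h_i\|^2\le n\le R^2$. The first row of $J(W)$ then vanishes, a contradiction.

If $k>n/8$ and $c_*<1/16$, the hypothesis gives $k\le2c_*n^2/d^2$. Take $h_i=te_1$, with $t=\sqrt{n/(8k)}\le1$. Each nonzero $\Delta_{ij}$ now has the sign of $x_{j1}$. Testing with $u=\mathbf 1/\sqrt n$ shows that
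$$D\ge\frac1k\sum_iY_i,\qquad Y_i=\frac1{\sqrt n}\sum_j|x_{j1}\Delta_{ij}|.$$
With high probability $\|Xe_1\|^2\in[n/(2d),2n/d]$. Given such an $X$, the $Y_i$ are independent, identically distributed and bounded by $\sqrt{2n/d}$. Since $\mathbb P(\Delta_{ij}\ne0\mid X)\ge ct|x_{j1}|$, their mean is at least $c'n/(d\sqrt k)\ge c'/\sqrt{2c_*}$. As $k>n/8$, Chebyshev's inequality shows that their average exceeds half this mean with probability $1-o(1)$. For small $c_*$, this contradicts $D\le2/(1-\delta)$. ∎

**Discussion:** Let the labels be arbitrary in $[-1,1]$. Since $\mathbb E\|f(W_0)\|^2=n/2$, the initial residual is at most $9\sqrt n$ with probability at least $0.99$. Apply Theorems 1 and 4 with $\delta=\frac12$ and $K$ large. With probability $0.99-o(1)$, Nesterov's method then reaches relative residual $\varepsilon$ in
$$O\big(\sqrt{n/d}\,\log\tfrac1\varepsilon\big)\text{ iterations, provided }k\gtrsim n+n^2\log^2d/d^2.$$
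Taking $\delta=\frac16$, the theorem of [1] gives convergence of gradient descent at the same width, in $O((n/d)\log\frac1\varepsilon)$ iterations.

Part (ii) limits the assumptions and does not say that training fails. It shows that reaching the parameter count $kd\asymp n$ requires giving up uniform control of the Jacobian on the ball. We have not settled the boundary value $\delta=1/\sqrt2$, the best powers of $g$ in Theorem 1, or whether the logarithms in Theorem 4 are needed.
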